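# Learning Rule Lists Requires Storing the Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling makes rule list learning scalable. On a dataset with $d$ binary features, a uniform sample of $O(kz\log d/(\varepsilon^2\theta))$ instances suffices to find a list of $k$ rules of width $z$ whose loss exceeds the optimum $\mathrm{OPT}$ by at most $\varepsilon\max\{\mathrm{OPT},\theta\}$. However, the sample must be kept in memory, at $d$ bits per instance, while the model itself takes only $O(kz\log d)$ bits.

We prove that this cost is essentially unavoidable. For every fixed $\gamma>0$ and a wide range of parameters, an algorithm that achieves this guarantee with $p$ passes and $S$ bits of memory has $pS\ge d^{1-\gamma}kz/(\varepsilon^2\theta)$. The bound is unconditional. It holds even if the data arrive in random order and are larger than the sample by an arbitrary polynomial factor. For additive error it holds for predictors of any form. In particular, agnostically learning conjunctions or halfspaces from polynomially many i.i.d. examples requires $pS\ge d^{2-\gamma}/\varepsilon^2$, already for small constant $\varepsilon$. The proof shows that, on suitably masked data, any small-memory algorithm behaves like one that remembers only a few instances at a time.

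## 1 Introduction

Rule lists [23] are a standard model for decisions that people must be able to inspect. A rule list is a short sequence of if-then rules, and it classifies an instance with the first rule that applies. Exact solvers such as CORELS [1] find the most accurate list of a given size, but they become slow on large datasets.

Pellegrina and Vandin [21] removed the dependence on the dataset size. Their algorithm, SamRuLe, draws a uniform sample, stores it, and gives it to an exact solver. The result is provably close to optimal on the whole dataset.

This is a weaker form of scalability than that of models trained by stochastic gradient descent. Such a learner reads an instance, updates the model and discards the instance, so its memory is about the size of the model. The sample of SamRuLe is larger than the model by a factor of about $d/(\varepsilon^2\theta)$.

There are reasons to hope for better. SamRuLe ignores almost all of a large dataset, and data can replace memory: given enough instances, one can test the candidate lists one at a time. A learner could also make several passes, compress what it stores, or select informative instances. We ask whether any such method achieves the guarantee of SamRuLe with substantially less memory.

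*Contributions.* We show that the answer is no, for datasets of any polynomial size.

- The number of passes times the memory must be at least the size of SamRuLe's sample, up to a factor $O(d^{\gamma}\log d)$ for any fixed $\gamma>0$ (Theorem 4.1). This holds jointly in $d,k,z,\varepsilon$ and $\theta$, for randomly ordered data and unlimited running time.
- For additive error, the bound holds for every predictor that competes with the best rule list (Theorem 4.2). This gives a nearly tight, nearly quadratic memory bound for agnostically learning conjunctions and halfspaces (Corollary 4.3). To our knowledge, no bound of the form $d^{1+\Omega(1)}$ was known for conjunctions at constant accuracy and arbitrary polynomial sample size, even for one pass.
- Both results come from a general theorem on streams (Theorem 4.4). Suppose that an $h$-wise independent signal is masked by a hidden sparse parity of $d$-bit rows. Then detecting it costs nearly $dh$ bits, the space needed to store $h$ rows.

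## 2 Related Works

We discuss the works closest to ours, beginning with algorithms. Exact methods for rule lists [1] and SamRuLe [21] keep their training instances in memory. Streaming rule learners [6] use little memory, but give no guarantee relative to the optimal list. When the labels are noiseless and the length is unrestricted, a list of width one can be learned with $O(d\log d)$ bits of communication per machine [2].

A first group of lower bounds concerns adversarially arranged data. Liberty et al. [17] show that a uniform sample is essentially the smallest sketch that answers *all* itemset frequency queries. Kane et al. [15] prove $\tilde\Omega(1/\varepsilon)$ communication bounds for proper and for agnostic learning. Ta and Vu [24] bound the space needed to find one decision tree split. These results do not cover a long random stream from which only one good model is requested.

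A second group concerns i.i.d. streams and starts from Raz's theorem on parities [22]. That theorem was extended to sparse parities [16], extractor matrices [9], sparse equations [8], noisy labels [7] and a constant number of passes [19]. A recent preprint [26] shows that learning a parity of $s$ out of $d$ variables, with label bias $\varepsilon$, needs order $ds/\varepsilon^2$ bits or $2^{\Omega(s)}$ samples. The direct reduction from parities to conjunctions loses a factor $2^{\Theta(s)}$ in the bias. At constant accuracy it therefore gives bounds that are nearly linear in $d$ and do not grow with $k$, $z$ or $1/\theta$. The multi-pass bounds of Dagan and Shamir [4] require polynomially small correlations.

The closest result is by Brown, Bun and Smith [3]. For several natural model classes, they prove that one-pass learners must store essentially their whole sample when its size is nearly minimal. Their bound decreases in inverse proportion to the length of the stream. Ours holds for streams of any polynomial length.

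Our proof uses several known ideas. Replacing bounded information by a few fixed coordinates underlies presampling [25], the junta theorem for rectangles [11] and multi-instance extraction [13]. Those results treat one compression step, whereas we maintain such a description along a whole stream and across passes. Bounded independence plus noise is known to fool small-space algorithms [5, 14], for memory of order $h$ rather than $dh$. We bound random sparse parities by hypercontractivity, as in [10], and we use a classical intersection argument for monotone events [12]. Our datasets adapt the shattered sets of [18, 21] and combine them with free columns, as in [17].

## 3 Preliminaries

A *dataset* $\mathcal D$ consists of $n$ instances, each with $d$ binary features and a label in $\{0,1\}$. A *rule* is a non-empty conjunction of features together with a predicted label. It *fires* when all its features equal $1$. A *rule list* predicts the label of its first firing rule, or a default label if no rule fires.

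We write $\mathcal R_k^z$ for the set of lists with at most $k$ rules of at most $z$ features each. Thus $\ln|\mathcal R_k^z|=O(kz\log d)$. The *loss* $\ell(R,\mathcal D)$ is the fraction of instances misclassified by $R$, and we use the same notation for distributions. This is the loss of [21] with zero regularization. Let $R^\star$ minimize it over $\mathcal R_k^z$.

**Definition 3.1** ([21]). For $\varepsilon,\theta\in(0,1]$, a list $\tilde R\in\mathcal R_k^z$ is an *$(\varepsilon,\theta)$-approximation* if
$$\ell(\tilde R,\mathcal D)\le \ell(R^\star,\mathcal D)+\varepsilon\max\{\ell(R^\star,\mathcal D),\theta\}.$$

**Definition 3.2.** A *$(p,S)$-algorithm* scans a sequence $p$ times, always in the same order, and keeps $S\ge1$ bits between consecutive items. Its new memory content is an arbitrary function of the old content, the current item, the position, the pass number and a random string. The random string is not charged to memory. The output is a function of the final content and the random string.

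SamRuLe finds an $(\varepsilon,\theta)$-approximation with probability at least $2/3$ from $O(kz\log d/(\varepsilon^2\theta))$ instances [21]. It is therefore a $(1,S)$-algorithm with
$$S=O\!\left(\frac{d\,kz\log d}{\varepsilon^2\theta}\right).$$

We write $[N]=\{1,\dots,N\}$. All densities are taken with respect to the uniform distribution. We use the hypercontractive inequality [20]: for a real function $\psi$ on a Boolean cube, with Fourier coefficients $\hat\psi(A)$, and for $0\le\delta\le1$,
$$\sum_A\delta^{|A|}\hat\psi(A)^2\le\big(\mathbb E|\psi|^{1+\delta}\big)^{2/(1+\delta)}.\tag{1}$$

## 4 Memory Lower Bounds

Fix $\gamma\in(0,1)$ and $C\ge2$, and define the constants
$$\kappa=\lceil 9(C+1)/\gamma\rceil,\qquad c=15\kappa^2,\qquad k_0=3c,\qquad \varepsilon_0=4^{-c}/20 .$$
Throughout, $d$ is sufficiently large in terms of $\gamma$ and $C$. Asymptotic notation refers to $d\to\infty$, and its constants depend only on $\gamma$ and $C$.

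**Theorem 4.1.** *Let $k\ge k_0$ and $kz\le d^{1-\gamma}$. Let $\varepsilon\in[d^{-1/2},1]$ and $\theta\in(0,1]$ satisfy $\min\{\varepsilon,kz\theta\}\le\varepsilon_0$, and let $d^2/\theta^2\le n\le d^C$. Consider a $(p,S)$-algorithm that outputs a list in $\mathcal R_k^z$. Suppose that, for every dataset of $n$ instances presented in uniformly random order, the output is an $(\varepsilon,\theta)$-approximation with probability at least $2/3$. Then*
$$pS\ \ge\ \frac{d^{1-\gamma}\,kz}{\varepsilon^2\theta}.$$

Some upper limit on the accuracy parameters is necessary, since every list is a $(1,1)$-approximation. The next theorem places no restriction on the output.

**Theorem 4.2.** *Let $k\ge k_0$, $kz\le d^{1-\gamma}$ and $\varepsilon\in[d^{-1/2},\varepsilon_0]$. Consider a $(p,S)$-algorithm that reads $n\le d^C$ i.i.d. instances from an unknown distribution and outputs an arbitrary predictor. Suppose that, for every distribution, with probability at least $2/3$ its loss exceeds that of the best list in $\mathcal R_k^z$ by at most $\varepsilon$. Then $pS\ge d^{1-\gamma}kz/\varepsilon^2$. This holds even if the algorithm competes only with lists whose rules all predict $0$ and whose default is $1$.*

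For $z=1$ such lists are conjunctions of negated features, and hence also halfspaces. Applying the theorem with $\gamma/3$ in place of $\gamma$ and $k=\lfloor d^{1-\gamma/3}\rfloor$ gives the following.

**Corollary 4.3.** *There is $\varepsilon_1=\varepsilon_1(\gamma,C)>0$ such that the following holds for $\varepsilon\in[d^{-1/2},\varepsilon_1]$. Agnostically learning conjunctions or halfspaces on $\{0,1\}^d$ to excess error $\varepsilon$ from at most $d^C$ examples requires $pS\ge d^{2-\gamma}/\varepsilon^2$.*

Both classes have VC-dimension $O(d)$, so storing a sample of $O(d^2/\varepsilon^2)$ bits suffices.

Our hard datasets contain a weak signal that is the product of two parities. The first is a hidden sparse parity of $\Theta(d)$ features. It forces the learner to spend nearly $d$ bits on any instance it wants to remember. The second depends on $\Theta(kz)$ hidden choices. It forces the learner to remember nearly $kz/\varepsilon^2$ signal-carrying instances at the same time. Finally, only a hidden fraction $\Theta(\theta)$ of the instances carries the signal.

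Section 4.1 proves that such a signal cannot be detected with little memory. Section 4.2 encodes it in a dataset, and Section 4.3 completes the proofs. We use three more parameters:

- $q$ is the largest power of two not exceeding $d^{\gamma/8}$;
- $N=q^\kappa$, so that $N\ge d^{C+1}$;
- $D=\lfloor d/(2c)\rfloor$.

### 4.1 Detecting a masked signal

A *row* is an element of $\Omega=\{\pm1\}^{c\times D}$. For $J\in[D]^c$ let $\chi_J(x)=\prod_{j=1}^c x_{j,J_j}$.

Let $\rho\in[d^{-1/2},0.9]$ and $\tau\in(0,1]$, and let $h\ge14\kappa$ be an integer. Let $J$, $w\in\{\pm1\}^N$ and $V\subseteq[N]$ be random and independent, with $J$ uniform. Assume that:

- **(H1)** any $h$ or fewer coordinates of $w$ are independent and uniform;
- **(H2)** any $2\kappa+1$ distinct positions all belong to $V$ with probability at most $2^c\tau^{2\kappa+1}$.

We compare two streams of rows $X_1,\dots,X_N$. In the *null case* the rows are independent and uniform. In the *planted case* they are independent given $(J,w,V)$, and $X_t$ has density $1+\rho\,\mathbb 1[t\in V]\,w_t\chi_J(x)$.

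**Theorem 4.4.** *Let $pS\le dh/(\tau\rho^2q^6)$. For every deterministic $(p,S)$-algorithm, the distributions of the final memory in the two cases are at total variation distance $O(1/N)$.*

It is convenient to separate the signal from the mask. Given $J$ and the rows, define independent bits $Y_t$ as follows. With probability $0.9$ the position is *kept* and $Y_t=\chi_J(X_t)$. Otherwise $Y_t$ is uniform.

In the null case $Y$ is uniform for every $J$. Given $J$ and $Y=y$, the rows are independent with densities $1+0.9\,y_t\chi_J$.

Put $\bar\rho=\rho/0.9$. For fixed $V$, let $\nu$ be the following distribution of $y$: draw $w$, and then draw independent signs $y_t$ with means $\bar\rho\,\mathbb 1[t\in V]\,w_t$. Drawing $y$ from $\nu$, and then the rows given $Y=y$, produces exactly the planted case.

#### 4.1.1 Forgetting one row

Our first lemma considers $B$ rows about which much less than $BD$ bits are known. It finds a row whose bit $Y_i$ is almost uniform, even given all the other bits. The error must be far below $1/N$, because we apply the lemma at every position of the stream.

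**Lemma 4.5.** *Let $B\le N$, and let $Z=(X_1,\dots,X_B)$ be independent of $J$, with density at most $2^{BD/q^2}$ on $\Omega^B$. There is a map $\iota:\Omega^B\to[B]$, not depending on $J$, such that*
$$\mathbb E_J\sum_{i=1}^B\mathbb E\,\Big|\,\mathbb E\big[\,Y_i\,\mathbb 1[\iota(Z)=i]\ \big|\ Y_{[B]\setminus\{i\}}\big]\Big|=O(Bq^{-c/2}),$$
*where the inner expectations are taken for fixed $J$.*

*Proof.* Put $\Delta=D/q$. For $K\subseteq[B]$, let $\phi_K$ be the density of $X_K$ evaluated at $X_K$, with $\phi_\emptyset=1$. For $i\notin K$, let $\lambda_i(K)=\log_2(\phi_{K\cup\{i\}}/\phi_K)$. Thus $2^{\lambda_i(K)}$ is the conditional density of $X_i$ given $X_K$. For $K\subseteq K'$ with $i\notin K'$, integrating over $X_i$ given $X_{K'}$ shows that
$$\mathbb E\,2^{-\lambda_i(K')}\le1,\qquad \mathbb E\,2^{\lambda_i(K)-\lambda_i(K')}\le1.\tag{2}$$

We first choose $\iota$. Draw $T_1,\dots,T_B$ independently and uniformly from $[0,1]$, and let $K_i=\{j:T_j<T_i\}$. The following sum telescopes:
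$$\sum_i\lambda_i(K_i)=\log_2\phi_{[B]}\le B\Delta/q .$$
If no term is below $-\Delta/q$, then at most $2B/q$ terms reach $\Delta$. By (2) and Markov's inequality, some term is below $-\Delta/q$ with probability at most $B2^{-\Delta/q}$.

Let $r_i(Z)=\Pr[\lambda_i(K_i)\ge\Delta\mid Z]$, and let $\iota(Z)$ be an index minimizing $r_i(Z)$. Averaging over $i$ and using Markov's inequality again, we get $r_{\iota(Z)}(Z)\le3/q$ except with probability $qB2^{-\Delta/q}$.

We now amplify this bound. Fix $i$ and let $\pi=0.9^{1/c}$. Take $c$ independent copies $T^{(1)},\dots,T^{(c)}$ of $T$, each conditioned on its $i$-th coordinate being at least $\pi$. Let $K_i^{(1)},\dots,K_i^{(c)}$ be the corresponding sets, and define
$$K=\{j\ne i:\ T^{(a)}_j<\pi\text{ for all }a\in[c]\}.$$
The set $K$ contains each $j\neq i$ independently with probability $0.9$. It is independent of $Z$ and is contained in every $K_i^{(a)}$.

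By (2), except with probability $c2^{-\Delta}$, the event $\lambda_i(K)\ge2\Delta$ implies that $\lambda_i(K_i^{(a)})\ge\Delta$ for all $a$. Given $Z$, the latter event has probability at most $(r_i(Z)/(1-\pi))^c$. Therefore
$$\Pr[\iota(Z)=i,\ \lambda_i(K)\ge2\Delta]\le c2^{-\Delta}+qB2^{-\Delta/q}+\Big(\frac{3}{q(1-\pi)}\Big)^{c}=O(q^{-c}).\tag{3}$$

We may take $K$ to be the set of kept positions other than $i$. For fixed $J$, the other bits of $Y$ are then a function of $(K,X_K)$ and of independent coins. By Jensen's inequality, the $i$-th term of the lemma is at most
$$\mathbb E\,\big|\,\mathbb E[\chi_J(X_i)\,\mathbb 1[\iota(Z)=i]\mid K,X_K]\,\big|.$$

Given $(K,X_K)$, let $\psi$ be the density of $X_i$ restricted to the event $\{\iota(Z)=i,\ \lambda_i(K)<2\Delta\}$, without renormalizing. The last display is at most (3) plus $\mathbb E|\hat\psi(J)|$, where $\hat\psi(J)$ is the coefficient of $\chi_J$.

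The function $\psi$ does not depend on $J$, and it satisfies $0\le\psi\le2^{2\Delta}$ and $\mathbb E\psi\le1$. Inequality (1) with $\delta=1/(2\Delta)$ gives $\sum_J\hat\psi(J)^2\le4(2\Delta)^c$. There are $D^c$ values of $J$, so $\mathbb E_J|\hat\psi(J)|\le2(2/q)^{c/2}$. Summing over $i$ proves the lemma. ∎

#### 4.1.2 Few rows do not reveal the signal

From now on,
$$B=\Big\lceil\frac{h}{2\tau\bar\rho^{\,2}q^3}\Big\rceil,\qquad \mu=N^{-2}.$$
For fixed $V$ and $U\subseteq[N]$, let $L_U(y)$ be the density of $y_U$ under $\nu$. Let $\Gamma_U(y)$ be the indicator of $|L_U(y)-1|\le\mu$.

The next lemma says that $\nu$ looks uniform on $2B$ positions, even if they are chosen after seeing all the rows. Its proof is in the Appendix.

**Lemma 4.6.** *In the null case, let $U$ be a set of at most $2B$ positions that is a function of the rows alone. Then $\Pr[\Gamma_U(Y)=0]\le3\mu$, where the probability is over the rows, $J$, $Y$ and $V$.*

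#### 4.1.3 Proof of Theorem 4.4

We annotate each position of the stream with a few past rows and a few future rows. We then show that the memory behaves as if it depended on $y$ only through these rows. Probabilities refer to the null case unless stated otherwise.

*Records.* The *record* $s_t$ lists the memory content after position $t$ in each pass, and the content at the end of each pass. It takes at most $2^{2pS}$ values. We have $s_t=M_t(s_{t-1},X_t)$ for a map $M_t$ that leaves the end-of-pass part unchanged.

The end-of-pass part of a candidate record $s$ prescribes the initial content of every pass. We define two events.

- $\mathcal P_t(s)$: the passes, started from these contents, reach at position $t$ the contents listed in $s$.
- $\mathcal F_t(s)$: the passes, continued from the listed contents at position $t$, reach the listed end-of-pass contents.

The first event depends only on $X_1,\dots,X_t$, and the second only on the later rows. By induction on the passes, $\{s_t=s\}=\mathcal P_t(s)\cap\mathcal F_t(s)$.

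*Annotation.* Define past sets by $I_0=\emptyset$ and $I_t^+=I_{t-1}\cup\{t\}$. The set $I_t$ is obtained from $I_t^+$ by a *drop*.

- If $|I_t^+|<B$, nothing is removed. We then say that position $0$ is dropped.
- Otherwise, on the event $\{s_t=s,\ I_t^+=I\}$, we remove the position $\iota(X_I)$. Here $\iota$ is given by Lemma 4.5 for the distribution of $X_I$ conditioned on this event.

The lemma applies whenever the event has probability at least $2^{-BD/q^2}$. For all other pairs $(s,I)$ we choose $\iota$ arbitrarily. Our assumption on $pS$ implies $2pS\le BD/(2q^2)$. Hence these other pairs have total probability at most
$$2^{2pS}N^B2^{-BD/q^2}\le\big(N2^{-D/(2q^2)}\big)^B\le\mu.\tag{4}$$

Future sets are defined symmetrically, going backwards. Let $H_N=\emptyset$ and $H_t^+=H_{t+1}\cup\{t+1\}$, and obtain $H_t$ by a drop determined by $(s_t,H_t^+,X_{H_t^+})$.

All these sets are functions of the rows alone. Moreover, the same rules compute $I_t^+$ and $I_t$ from $s$ and $X_1,\dots,X_t$ on the whole event $\mathcal P_t(s)$. Likewise, they compute $H_t^+$ and $H_t$ from $s$ and the later rows on $\mathcal F_t(s)$.

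*The cost of a drop.* Fix $J$ and $V$, and consider one of the $2N$ drops. Let $\omega$ range over the possible values of the record, the past and future sets before the drop, and the dropped position $i$. Let $U$ be the union of the two sets, and define
$$a^+_\omega(y)=\Pr[\omega\mid Y_U=y_U],\qquad a^-_\omega(y)=\Pr[\omega\mid Y_{U\setminus\{i\}}=y_{U\setminus\{i\}}].$$
The *cost* of the drop is
$$\sum_\omega\mathbb E_\nu\big|a^+_\omega\Gamma_U-a^-_\omega\Gamma_{U\setminus\{i\}}\big| .$$

Let $\eta=\sum_\omega\mathbb E|a^+_\omega-a^-_\omega|$, for uniform $y$. Past and future rows are independent given the record, so we can sum out the set that the drop does not affect. What remains is the sum in Lemma 4.5, averaged over the record and the affected set. By that lemma and (4), $\mathbb E_J\,\eta=O(Nq^{-c/2})+\mu=O(\mu)$.

Let $\zeta$ be the probability that $\Gamma_U(Y)\Gamma_{U\setminus\{i\}}(Y)=0$ for the realized $\omega$. Lemma 4.6 gives $\mathbb E_{J,V}\,\zeta\le6\mu$.

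We now change measure from $\nu$ to the uniform distribution. Each of $\sum_\omega\mathbb E_\nu[a_\omega^+\Gamma_U]$ and $\sum_\omega\mathbb E_\nu[a_\omega^-\Gamma_{U\setminus\{i\}}]$ is at most $1+\mu$. In the other direction,
$$\sum_\omega\mathbb E_\nu\big[\min\{a^+_\omega,a^-_\omega\}\,\Gamma_U\Gamma_{U\setminus\{i\}}\big]\ge(1-\mu)(1-\zeta-\eta).$$
Since $|a-b|=a+b-2\min\{a,b\}$, the cost is at most $4\mu+2\zeta+2\eta$. The total cost $\mathcal E$ of all drops therefore satisfies
$$\mathbb E_{J,V}\,\mathcal E=O(N\mu)=O(1/N).\tag{5}$$

*Forward and backward functions.* Keep $J$ and $V$ fixed. All the quantities below are functions of $y$. Define
$$\begin{aligned}
P_t(s,s')&=\Pr[M_t(s,X_t)=s'\mid Y_t=y_t],\\
F_t(s)&=\Pr[\mathcal P_t(s)\mid Y=y],\\
f_t(s,I)&=\Pr[\mathcal P_t(s),\ I_t=I\mid Y_I=y_I],\\
f_t^+(s,I,i)&=\Pr[\mathcal P_t(s),\ I_t^+=I,\ i\text{ is dropped}\mid Y_I=y_I].
\end{aligned}$$
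Let $f_t^-(s,I,i)$ be the last probability conditioned only on $Y_{I\setminus\{i\}}=y_{I\setminus\{i\}}$. Define $g_t$ and $g_t^\pm$ in the same way from $\mathcal F_t(s)$ and the future sets.

By independence of past and future, $a^\pm_\omega=f_t^\pm g_t$ for a drop from a past set, and $a^\pm_\omega=f_tg_t^\pm$ for a drop from a future set.

The pair $(X_t,Y_t)$ is independent of all other positions. Hence $F_t(s')=\sum_sF_{t-1}(s)P_t(s,s')$, and
$$\begin{aligned}
\sum_if_t^+(s',I\cup\{t\},i)&=\sum_sf_{t-1}(s,I)P_t(s,s'),\\
\sum_ig_{t-1}^+(s,H\cup\{t\},i)&=\sum_{s'}P_t(s,s')g_t(s',H).
\end{aligned}\tag{6}$$
Also, $f_t(s,I)$ is the sum of $f_t^-(s,I',i)$ over the pairs $(I',i)$ with $I'\setminus\{i\}=I$. The same relation holds between $g_t$ and $g_t^-$.

We next construct a part $f_t^*$ of $f_t$ whose sum over $I$ is at most the true probability $F_t$. Set $f_0^*=f_0$ and, with $0/0=0$,
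$$\xi_t(s',I\cup\{t\})=\frac{\sum_sf^*_{t-1}(s,I)P_t(s,s')}{\sum_sf_{t-1}(s,I)P_t(s,s')},$$
$$f_t^*(s,I)=\sum_{(I',i):\,I'\setminus\{i\}=I}\xi_t(s,I')\,\min\{f_t^+(s,I',i),\,f_t^-(s,I',i)\}.$$
By induction and (6), for every $y$,
$$0\le\xi_t\le1,\qquad 0\le f_t^*\le f_t,\qquad \sum_If_t^*(s,I)\le F_t(s).\tag{7}$$

*Moving along the stream.* Fix a set $\mathcal A$ of final memory contents. Restrict all the following sums to records whose final content lies in $\mathcal A$, a property that $M_t$ preserves. Define
$$Q_t=\sum_{s,I,H}\mathbb E_\nu\big[f_t^*(s,I)\,g_t(s,H)\,\Gamma_{I\cup H}\big],$$
$$Q_t'=\sum_{s,s',I,H}\mathbb E_\nu\big[f^*_{t-1}(s,I)\,P_t(s,s')\,g_t(s',H)\,\Gamma_{I\cup\{t\}\cup H}\big].$$

Consider the drop that produces $H_{t-1}$. By (6),
$$Q_{t-1}=\sum_\omega\mathbb E_\nu[f^*_{t-1}\,g^-_{t-1}\,\Gamma_{U\setminus\{i\}}],\qquad Q'_t=\sum_\omega\mathbb E_\nu[f^*_{t-1}\,g^+_{t-1}\,\Gamma_U].$$
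Since $f^*_{t-1}\le f_{t-1}$, the difference $Q_{t-1}-Q_t'$ is at most the cost of this drop.

Now consider the drop that produces $I_t$. By (6) and the definition of $\xi_t$,
$$Q'_t=\sum_\omega\mathbb E_\nu[\xi_t\,f_t^+\,g_t\,\Gamma_U],\qquad Q_t=\sum_\omega\mathbb E_\nu[\xi_t\min\{f_t^+,f_t^-\}\,g_t\,\Gamma_{U\setminus\{i\}}].$$
Checking the four possible values of the two indicators gives
$$f_t^+\Gamma_U-\min\{f_t^+,f_t^-\}\,\Gamma_{U\setminus\{i\}}\le\big|f_t^+\Gamma_U-f_t^-\Gamma_{U\setminus\{i\}}\big| .$$
So $Q_t'-Q_t$ is at most the cost of this drop. Summing over $t$ yields $Q_N\ge Q_0-\mathcal E$.

At the start, $f_0^*=f_0$ and $I_0=\emptyset$. Thus
$$Q_0\ge(1-\mu)\big(\Pr[\mathcal A]-\Pr[\Gamma_{H_0}(Y)=0]\big).$$
At the end, $F_N(s)\,g_N(s,\emptyset)=\Pr[s_N=s\mid Y=y]$. By (7), $Q_N$ is at most the planted probability of $\mathcal A$ given $J$ and $V$.

Average over $J$ and $V$, and apply (5) and Lemma 4.6. The planted probability of $\mathcal A$ is at least its null probability minus $O(1/N)$. Since $\mathcal A$ is arbitrary, the theorem follows. ∎

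### 4.2 Hard datasets

Let $k_1=\lfloor k/(3c)\rfloor$, so that $k_1\ge\max\{1,k/(6c)\}$. We form $k$ disjoint *blocks* of features, one for each rule of a hidden list. We describe them together with a random feature vector, which we call the *core vector*.

- **Guard blocks.** For each $(j,b)\in[c]\times[k_1]$ there is a block of $q$ features $(j,b,a)$, with $a\in[q]$. Each is $0$ independently with probability $\tau^{1/(ck_1)}$. The pair $(j,a)$ is *clear* if the $k_1$ features $(j,b,a)$ are all $0$, which has probability $\tau^{1/c}$.
- **Term blocks.** There are $c$ groups of $k_1$ blocks. Each block has $z$ *slots*, and each slot has $q$ features indexed by $a\in\mathbb F_2^{\log_2q}$. For each group $j$, draw uniformly one of its $k_1z$ slots $\beta_j$, a vector $v_j\in\mathbb F_2^{\log_2q}$ and a bit $e_j$. Feature $a$ of slot $\beta_j$ equals $e_j+\langle v_j,a\rangle \bmod 2$. The other slots of its block are filled with ones, and the other blocks of the group with zeros.
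- **Mask blocks.** There are $c$ blocks of $D$ features, which encode a row $X\in\Omega$. Feature $a$ of block $j$ is $1$ exactly when $X_{j,a}=-1$.
- **Idle blocks.** Each of the remaining $k-2ck_1-c$ blocks is a single feature equal to $0$.

These blocks use at most $d/2+O(kzq)\le d$ features. All other features are always $0$.

A *secret* consists of $G\in[q]^c$, an index $\sigma_\beta\in\mathbb F_2^{\log_2q}$ for every slot $\beta$, and $J\in[D]^c$. A core vector is *active* if $(j,G_j)$ is clear for every $j$. Its *sign* is
$$w=-(-1)^{\sum_j(e_j+\langle v_j,\sigma_{\beta_j}\rangle)}.$$
In a *null* core vector, $X$ is uniform and independent of the rest. In a *planted* core vector, $X$ has density $1+\rho w\chi_J$ if the vector is active, and is uniform otherwise.

The hidden list $R^\circ\in\mathcal R_k^z$ has default $1$ and one rule per block, each predicting $0$. Its conditions are:

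- the feature $(j,b,G_j)$ in guard block $(j,b)$;
- the conjunction of the features $\sigma_\beta$ over the $z$ slots of a term block;
- the feature $J_j$ in mask block $j$;
- the only feature of an idle block.

On a core vector, no rule fires exactly when the vector is active, the $c$ bits $e_j+\langle v_j,\sigma_{\beta_j}\rangle$ vanish, and $X_{j,J_j}=1$ for all $j$. In that case $w\chi_J(X)=-1$. Hence
$$\Pr[R^\circ\text{ predicts }1]=\begin{cases}\tau4^{-c}&\text{on a null core vector,}\\(1-\rho)\,\tau4^{-c}&\text{on a planted core vector.}\end{cases}\tag{8}$$

The next lemma, proved in the Appendix, connects the construction to Theorem 4.4. Let $h=\max\{14\kappa,\lfloor k_1z/q\rfloor\}$, so that $h\ge kz/(12cq)$.

**Lemma 4.7.** *Let $\tau\ge1/N$, and draw the guard features and the triples $(\beta_j,v_j,e_j)$ of $N$ independent core vectors. With probability $1-o(1)$ over this draw, a uniformly random secret yields signs $w$ and a set $V$ of active positions that satisfy (H1) and (H2).*

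We now add instances so that, in the null case, no list does better than $R^\circ$.

**Lemma 4.8.** *Under the assumptions of Theorem 4.1, there are $\tau\in[\theta,1]$ and $\rho\in[d^{-1/2},0.9]$ with $\tau\rho^2=O(\varepsilon^2\theta)$, a number $\ell_0$, and a mixture of labeled instances with the following properties.*

1. *One component is a core vector with label $0$. The other components and all the weights do not depend on the secret.*
2. *If this core vector is null, every list in $\mathcal R_k^z$ has loss at least $\ell_0$.*
3. *If it is planted, $R^\circ$ has loss at most $\min\{\theta,\ \ell_0-1.5\,\varepsilon\theta\}$.*

*Proof.* The *indicator* of a block is the vector whose ones are exactly the features of that block. We give unnormalized weights with total $W$. The core component has weight $1$.

*Case $\varepsilon\le\varepsilon_0$.* Let $\tau=\theta$, $\rho=18\cdot4^c\varepsilon$ and $\lambda=\theta\ln(1/\theta)/(ck_1)$. Add the following components:

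- the zero vector, with label $1$ and weight $\theta$;
- a null core vector with its guard features set to $0$, with label $1$ and weight $\theta$;
- the indicator of each of the $k-ck_1$ non-guard blocks, with label $0$ and weight $\lambda$.

Then $1\le W\le3+6/e<6$. Let $\ell_0=\theta/W$.

Consider any $R\in\mathcal R_k^z$ in the null case. If its default is $0$, it loses weight $\theta$ on the zero vector. Otherwise, suppose that it misclassifies $m$ indicators. Each of the other indicators requires a rule contained in its block. So at most $ck_1+m$ rules contain a guard feature.

Choose one guard feature from each such rule. In a core vector the chosen features are all $0$ with probability at least
$$\theta^{1+m/(ck_1)}\ge\theta-m\lambda,$$
independently of the non-guard features. When this happens, $R$ predicts as if all guard features were $0$.

Now condition on the non-guard features. If $R$ predicts $0$ when the guards are $0$, it loses weight $\theta$ on the positive core vectors. Otherwise it loses at least $\theta-m\lambda$ on the negative ones. Adding $m\lambda$ for the indicators proves property 2.

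The list $R^\circ$ is correct on the zero vector and on all indicators. By (8), in the planted case it loses weight
$$\theta(1-4^{-c})+(1-\rho)\,\theta4^{-c}=\theta(1-18\varepsilon).$$
Since $1\le W<6$, property 3 follows.

*Case $\varepsilon>\varepsilon_0$.* Here $kz\theta\le\varepsilon_0$. Let $\tau=4^{c+1}\theta\le1$ and $\rho=0.9$. Add the following instances, each with weight $4\theta$:

- the zero vector, with label $1$;
- the indicator of each of the $k$ blocks, with label $0$;
- for each slot, the indicator of its block with that slot set to zero, with label $1$.

Then $1\le W\le1+12kz\theta\le2$. Let $\ell_0=4\theta/W$.

A list that errs on an added instance has loss at least $\ell_0$. Any other list has default $1$ and exactly one rule inside each block, and this rule predicts $0$. The rule of a term block contains a feature from each of its $z$ slots, and therefore exactly one.

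On a null core vector, no guard rule of such a list fires with probability at least $\tau$. No term rule fires with probability $2^{-c}$, and no mask rule fires with probability at least $2^{-c}$. These events are independent, and idle rules never fire. The list thus loses weight at least $\tau4^{-c}=4\theta$, which proves property 2.

The list $R^\circ$ is correct on all added instances. By (8), its planted loss is $\ell_0/10$. Since $2\theta\le\ell_0\le4\theta$, property 3 follows. ∎

### 4.3 From learning to detection

*Proof of Theorem 4.1.* Take the mixture of Lemma 4.8, and note that $\tau\ge\theta\ge1/N$. We turn the learner into a test on $N$ i.i.d. instances.

The test runs the learner on the first $n$ instances. During the last pass it counts the errors of the output list on the remaining $N-n$ instances. It accepts if their frequency is below $\ell_0-\varepsilon\theta/6$. The test makes $p$ passes and uses $S'=S+O(\log d)$ bits.

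Our assumptions give $N-n\ge n\ge d/(\varepsilon\theta)^2$. By Hoeffding's inequality, the measured frequency is within $\varepsilon\theta/20$ of the true loss with probability $1-o(1)$. In the null case, property 2 then shows that the test accepts with probability $o(1)$.

In the planted case, the first $n$ instances form a dataset in uniformly random order. Since $\ln|\mathcal R_k^z|=o(d)$, with probability $1-o(1)$ every list has a loss on this dataset within $\varepsilon\theta/20$ of its true loss. By property 3, with probability at least $2/3-o(1)$ the true loss of the output is at most
$$\ell_0-1.5\,\varepsilon\theta+\varepsilon\theta+3\varepsilon\theta/20=\ell_0-0.35\,\varepsilon\theta .$$
So the test accepts with probability at least $2/3-o(1)$, for every secret.

Now choose the secret uniformly. Draw a core vector at every position, including those where another component of the mixture is used in its place. Condition on the random string of the test, on the choice of components, on the instances from the other components, and on the guard features and triples of all the core vectors. These data have the same distribution in both cases and are independent of the secret.

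After conditioning, the test is a deterministic $(p,S')$-algorithm on the rows $X_1,\dots,X_N$, some of which it ignores. The rows follow the null or planted distribution of Section 4.1. Here $V$, $w$ and $J$ are independent, because they are determined by $G$, $\sigma$ and $J$ respectively. By Lemma 4.7, (H1) and (H2) hold with probability $1-o(1)$.

If $pS'\le dh/(\tau\rho^2q^6)$, Theorem 4.4 shows that the two acceptance probabilities differ by $o(1)$, a contradiction. Since $S'=O(S\log d)$ and $q\le d^{\gamma/8}$, we conclude that
$$pS=\Omega\Big(\frac{d\,kz}{\varepsilon^2\theta\,q^7\log d}\Big),$$
which exceeds $d^{1-\gamma}kz/(\varepsilon^2\theta)$ for large $d$. ∎

*Proof of Theorem 4.2.* Let $\tau=1$ and $\rho=18\cdot4^c\varepsilon$. Mix, with equal weights, a core vector with label $0$ and a null core vector with label $1$.

In the null case the label is independent of the features, so every predictor has loss $1/2$. In the planted case, (8) shows that $R^\circ$ has loss $1/2-9\varepsilon$. With probability at least $2/3$, the output then has loss at most $1/2-8\varepsilon$.

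Use the same test with threshold $1/2-4\varepsilon$. Since $N-n\ge d/\varepsilon^2$, it accepts with probability $o(1)$ in the null case and at least $2/3-o(1)$ in the planted case. The conditioning argument of the previous proof now gives the bound. ∎

## 5 Conclusions

We showed that the memory used by SamRuLe is nearly optimal. For a wide range of parameters, neither polynomially more data, nor random order, nor unlimited computation allows a learner to keep much less than the sample. Additional passes reduce the memory at most proportionally. For additive error, the same holds for any model that competes with rule lists.

The results are asymptotic and worst-case. The constants $k_0$ and $1/\varepsilon_0$ are large, and the bounds do not exclude savings on benign datasets. It remains open to remove the factor $d^\gamma$, to treat $\varepsilon<d^{-1/2}$, and to handle learners that reshuffle the data between passes. Theorem 4.4 does not refer to rule lists, and may be useful for other sparse models.
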